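\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mpp}{\textsc{MRPP}\xspace}

\begin{document}

\title{Exactly Time-Optimal Multi-Robot Path Planning in Polynomial Time for Almost All Dense Instances on Wide Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing makespan in multi-robot path planning (\mpp) is NP-hard on grids. For uniformly random instances on an $m_1\times m_2$ grid, $m_1\ge m_2$, Guo and Yu obtain in polynomial time the asymptotic optimality ratio $1+\frac{m_2}{m_1+m_2}\in(1,1.5]$ at constant robot density up to $\frac12$, and four times that ratio at full density. We show that, unless the grid is very thin, such instances can be solved \emph{exactly}.

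Specifically, let the number of robots satisfy $(m_1/m_2)^2\log^5m_1\le n\le m_1m_2$. We give a randomized polynomial-time algorithm whose makespan, with high probability over a random instance, equals the largest start--goal distance. The plan is therefore optimal, with no additive or multiplicative loss. The hypothesis holds at every constant density, including full occupancy, when $m_2\ge m_1^{1/3}\log^2m_1$. Our main tool is a motion primitive that runs odd-even sort at unit speed on a fully occupied grid. When $m_1\ge m_2\ge4$ are even, it also solves \emph{every} instance with makespan $m_1+2m_2+O(1)$, improving the earlier full-density bound of $4m_1+8m_2$.
\end{abstract}

\section{Introduction}
We study multi-robot path planning (\mpp, or multi-agent path finding \cite{stern}) on obstacle-free rectangular grids. Labeled robots must move from their starts to their goals without collisions, and the objective is the \emph{makespan}, the time at which the last one finishes. The problem models robotic warehouses \cite{wurman} and is NP-hard even on these grids \cite{demaine}.

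Let $D$ be the largest distance between a robot's start and its goal. No plan is shorter than $D$. On a random instance of constant density on an $m_1\times m_2$ grid, $m_1\ge m_2$, one has $D=m_1+m_2-o(m_1)$ with high probability. The main theorem of Guo and Yu \cite{gy22} gives makespan $m_1+2m_2+o(m_1)$ for such instances at density up to $\frac13$, a ratio of $1.5$ on square grids. We show that the whole gap can be removed, even when no cell is free. In time polynomial in $m_1m_2$:
\begin{itemize}
\item For $n$ robots with uniformly random starts and goals, where
\begin{equation}\label{e:hyp}
(m_1/m_2)^2\log^5m_1\le n\le m_1m_2,
\end{equation}
a randomized algorithm finds a plan of makespan exactly $D$, with high probability (Theorem~\ref{t:main}). No divisibility condition is placed on $m_1$ or $m_2$.
\item For an arbitrary instance of any density, with $m_1\ge m_2\ge4$ even, a deterministic algorithm finds a plan of makespan $m_1+2m_2+O(1)$ (Theorem~\ref{t:worst}).
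\end{itemize}

At constant density, \eqref{e:hyp} holds for $m_2\ge m_1^{1/3}\log^2m_1$. This includes all grids with $m_2=\Omega(m_1)$, which are those on which the ratio of \cite{gy22} stays away from $1$. We do not prove exact optimality when \eqref{e:hyp} fails.

Three difficulties have to be overcome. First, robots must travel at unit speed with no free space. We achieve this with rotating $2\times2$ squares that exchange robots at no cost in time. Second, a robot at distance $D$ from its goal can never wait or detour, so all local rearrangement must take place around it while it moves. Third, even a perfect horizontal phase followed by a perfect vertical phase is too slow, because the largest horizontal and vertical distances typically belong to different robots. We therefore give the few robots with a very long horizontal or vertical trip a head start, in which both kinds of traffic move at once.

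\textbf{Related work.}
Polynomial-time constant-factor approximations on grids are due to Demaine et al.\ \cite{demaine} and Yu \cite{yu18}. Guo and Yu \cite{gy22} obtained small constants by simulating the row and column shuffles of Rubik Tables \cite{szegedy}, a decomposition also used in permutation routing \cite{annexstein,acg}. To our knowledge the best previous constants are those of their journal version \cite{gy24}. Up to density $\frac12$, it gives makespan $m_1+2m_2+o(m_1)$ for random instances and $3m_1+4m_2+o(m_1)$ for arbitrary ones. At full density it gives $4m_1+8m_2$. McManamon and Yu \cite{mcmanamon} bound the worst-case makespan on other classes of graphs.

We borrow several ideas. Simulating odd-even sort by local rotations is the method of \cite{gy22,gy24}, where a line of length $m$ costs $7m$ and about $4m$ steps, respectively. Our primitive costs $m$. Its moves follow the one-way streets of the Manhattan lattice \cite{kasteleyn}, and splicing neighboring $2\times2$ cycles is familiar from that setting and from coverage planning \cite{gabriely}. In packet routing on meshes, row-then-column routing incurs only small delays for random destinations \cite{leighton}, and every permutation of an $m\times m$ mesh can be routed in $2m-2$ steps with constant-size queues \cite{lmt}. Rearranging within blocks and treating corner-to-corner traffic separately are ideas from that literature. Its results allow several packets on a node and opposite moves on an edge, both of which are forbidden here.

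\textbf{Organization.}
Sec.~\ref{s:pre} fixes the model and collects standard tools. Sec.~\ref{s:rotor} introduces the motion primitive and treats arbitrary instances. Sec.~\ref{s:leader} shows how to route around a robot that never waits. Sec.~\ref{s:random} proves exact optimality for random instances satisfying \eqref{e:hyp}, and Sec.~\ref{s:end} concludes.

\section{Preliminaries}\label{s:pre}
\subsection{Multi-Robot Path Planning on Grids}
The grid has $m_1$ columns, $m_2\le m_1$ rows, and $N=m_1m_2$ cells. In one step each robot waits or moves to one of the four adjacent cells. Two robots may not share a cell or traverse an edge in opposite directions. As in \cite{gy22,demaine}, robots may rotate along a fully occupied cycle. Empty cells may be filled with \emph{virtual} robots, whose goals we choose and which are erased from the final plan.

In a \emph{random instance}, the starts and the goals are two independent, uniformly random ordered $n$-tuples of distinct cells. Asymptotic notation refers to $m_1\to\infty$, and $f\ll g$ means $f=o(g)$. ``With high probability'' means with probability $1-o(1)$. Polynomial time means polynomial in $N$.

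Cut the rows of a rectangle into consecutive groups of $k$, with the last group absorbing the remainder. We call these groups \emph{$k$-bands}, and their heights lie in $[k,2k)$. The columns are cut into \emph{$k$-strips} in the same way. A \emph{$k$-block} is the intersection of a $k$-band and a $k$-strip.

\begin{lemma}[Rearranging a Rectangle {\cite[Lemma 2]{demaine}}]\label{l:rect}
Any permutation of the robots on a fully occupied $a\times b$ grid, $a,b\ge3$, can be realized in $O(a+b)$ steps, computed in polynomial time.
\end{lemma}

\subsection{Rubik Tables and Odd-Even Sort}
By K\H{o}nig's theorem, a $k$-regular bipartite multigraph splits into $k$ perfect matchings, which can be found in polynomial time. The following is a consequence.

\begin{theorem}[Rubik Table Theorem \cite{szegedy,annexstein}]\label{t:rubik}
Every permutation of the entries of a table can be written, in polynomial time, as a permutation within the columns, followed by one within the rows, followed by one within the columns.
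\end{theorem}

Let $M$ items on positions $1,\dots,M$ have distinct destinations among these positions. A \emph{round} of odd-even sort compares the pairs $(p,p+1)$ for all $p$ of one parity and swaps those that are out of order. The parity alternates from round to round, and either parity may come first. For $a,b\ge1$ with $a+b\le M$, count the items going from the first $a$ positions to the last $b$, and those going from the last $a$ to the first $b$. Let $\nu(a,b)$ be the larger count. The next bound comes from the standard zero-one analysis (see \cite{kawahara} for related instance-wise results).

\begin{lemma}[Duration of Odd-Even Sort]\label{l:sort}
The sort finishes within
\[
\max\{M-a-b+2\nu(a,b):\ \nu(a,b)>0\}\le M
\]
rounds, where the maximum of the empty set is $0$.
\end{lemma}
\begin{proof}
Fix $1\le y<M$. Mark an item $1$ if its destination exceeds $y$, and $0$ otherwise. The sort turns compared pairs $10$ into $01$, and it is finished once the marks are sorted for every $y$. Number the ones from the right and the zeros from the left. If one $i$ starts to the left of zero $j$, let $t(i,j)$ be the round in which they pass each other.

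They are adjacent as soon as one $i-1$ is right of zero $j$ and one $i$ is right of zero $j-1$, ignoring conditions with index $0$. If this holds initially, then $t(i,j)\le2$. Otherwise, the swap that makes them adjacent shares one position with their pair. They are then compared in the next round, so $t(i,j)$ equals $t(i-1,j)+1$ or $t(i,j-1)+1$. Tracing back gives $t(i,j)\le2+(i-i_0)+(j-j_0)$, where one $i_0$ and zero $j_0$ start at adjacent positions $z,z+1$. Hence $t(i,j)\le\alpha+\beta$, where $\alpha\ge1$ counts the ones starting at positions $\le z$ and $\beta\ge1$ counts the zeros starting at positions $>z$.

Counting zeros gives $\beta-\alpha=y-z$. Take $(a,b)=(z,M-y)$ if $z\le y$, and $(a,b)=(M-z,y)$ otherwise. Then $\alpha+\beta=M-a-b+2\min(\alpha,\beta)$ and $1\le\min(\alpha,\beta)\le\nu(a,b)$. The bound $M$ follows from $\nu(a,b)\le\min(a,b)$.
\end{proof}

\section{Solving Arbitrary \mpp up to Maximum Density with Rotors}\label{s:rotor}
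Tile a fully occupied rectangle with even sides by $2\times2$ squares, called \emph{rotors}. Name the cells of a rotor NW, NE, SE, SW. By default, every rotor turns clockwise in every step. A \emph{switch} between neighboring rotors redirects two of these moves:
\begin{itemize}
\item If $A$ is directly west of $B$, a \emph{horizontal} switch sends $\mathrm{NE}(A)$ to $\mathrm{NW}(B)$ and $\mathrm{SW}(B)$ to $\mathrm{SE}(A)$.
\item If $A$ is directly north of $B$, a \emph{vertical} switch sends $\mathrm{SE}(A)$ to $\mathrm{NE}(B)$ and $\mathrm{NW}(B)$ to $\mathrm{SW}(A)$.
\end{itemize}
A switch exchanges the default destinations of two robots, and different switches involve different robots. Any set of switches therefore gives a bijection of the cells. Moreover, horizontal moves go east in the top rows of rotors and west in the bottom rows, and vertical moves go south in the right columns and north in the left columns. Thus \emph{every set of switches gives a legal step}.

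The robots that start on NE or SW cells form one \emph{team}, and the others form a second team. The teams trade diagonals in every step, and each switch involves two robots of the same team. Call a team \emph{horizontal} if only horizontal switches are applied to it, and \emph{vertical} if only vertical ones are. A \emph{lane} is a row or a column of rotors.

\begin{lemma}[Unit-Speed Line Shuffle]\label{l:rotor}
The robots of a horizontal team in a horizontal lane split into two \emph{tracks}, each with one robot in every rotor of the lane. In every two steps, each track can execute any subset of the swaps of one odd-even round, with alternating parity. This is independent of all other tracks and of the switches applied to the other team.

A robot that begins a round in the top row is paired with its eastern neighbor in the track, if there is one. If it is swapped, it moves east in both steps. The symmetric statements hold for the bottom row and for vertical teams.
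\end{lemma}
\begin{proof}
At even times the team has one top and one bottom robot in each rotor. Two steps without switches exchange these robots. In exactly one of the two steps, they start from NE and SW, respectively. Switching rotors $j$ and $j+1$ in that step makes the top robot of rotor $j$ move east in both steps, and the bottom robot of rotor $j+1$ move west in both steps. Each ends where the other would have ended.

Let one track consist of the top robots of the odd rotors and the bottom robots of the even rotors. The swaps available to it are the pairs $(j,j+1)$ with $j$ odd. Whichever are made, after two steps it consists of the bottom robots of the odd rotors and the top robots of the even rotors. The pairs with $j$ even are available next, and so on. The remaining robots form the second track. The rules are invariant under quarter turns of the grid, which gives the symmetric statements.
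\end{proof}

The cell that a track occupies in a rotor is its \emph{seat} there. When both teams are horizontal, a lane of length $m$ carries four tracks of $m/2$ seats. By Lemma~\ref{l:sort}, all four can be permuted arbitrarily in $m$ steps. We may also use the mirror image of the construction, in which the rotors turn counterclockwise.

\begin{theorem}[Arbitrary \mpp, Any Density]\label{t:worst}
Let $m_1\ge m_2\ge4$ be even. Every \mpp instance on the $m_1\times m_2$ grid can be solved with makespan $m_1+2m_2+O(1)$ in deterministic polynomial time.
\end{theorem}
\begin{proof}
Fill the grid with virtual robots. Joining each robot's start rotor to its goal rotor gives a $4$-regular bipartite multigraph. Split it into four permutations of the table of rotors, and apply Theorem~\ref{t:rubik} to each.

Before each of the three phases, rearrange every rotor so that the robots of the $k$th permutation occupy the $k$th track of each lane. After the last phase, rearrange every rotor so that the robots reach their goals. Each rearrangement takes $O(1)$ steps, by Lemma~\ref{l:rect} applied to a tiling by rectangles with sides $4$ or $6$. By Lemmas~\ref{l:sort} and~\ref{l:rotor}, the phases take $m_2$, $m_1$ and $m_2$ steps.
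\end{proof}

Some parity condition is needed. Let $m_1$ be even and $m_2\ge3$ odd, and exchange the left and right halves of a full grid. At most $(m_2-1)/2$ robots cross the middle eastward in a step, so the makespan is at least $m_1+m_1/(m_2-1)$.

\section{Routing Around a Robot That Never Waits}\label{s:leader}
\subsection{Local Rearrangement During a Run}
Single out one robot, the \emph{leader}. In a \emph{run}, the leader advances along a row or column by one cell in every step. Its line and a fixed adjacent line form its \emph{corridor}. Each advance is made by rotating the $2\times2$ square of the corridor that contains the leader's current and next cells.

To account for these rotations, imagine a marker on every cell, and let the markers be moved by these rotations only. Fix a reference time in the run. The \emph{address} of a robot is the cell occupied at the reference time by the marker now under the robot. The leader's rotations change no addresses, and outside the corridor addresses are just cells. A marker other than the leader's never moves forward, while the rotating square advances in every step. Such a marker is therefore moved at most twice. So every robot except the leader is always within distance $2$ of its address.

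\begin{lemma}[Block Shuffle During a Run]\label{l:block}
There is an absolute integer constant $C_0$ with the following property. Let a fully occupied rectangle containing the corridor be cut by horizontal and vertical lines into blocks with sides in $[k,3k]$, $k\ge4$. During any $C_0k$ consecutive steps of a run, one can apply to the robots any permutation of addresses that preserves each block and fixes the leader's address.
\end{lemma}
\begin{proof}
Enlarge each block by two cells on every side, within the rectangle. Color the blocks with four colors by the parities of their two indices. Enlarged blocks of one color are disjoint. By Lemma~\ref{l:rect}, each can be rearranged in $ck$ steps for an absolute constant $c$.

Give each color a window of $2ck+3k+5$ steps. The rotating square meets a given enlarged block during one interval of at most $3k+5$ steps. The window thus contains $ck$ consecutive steps in which the square avoids the enlarged block. During them, its markers are stationary, and it contains all robots other than the leader whose addresses lie in the block. Permute these robots as required and return the others to their cells.
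\end{proof}

\subsection{Routing in a Band}
We next route a well-mixed band in little more time than its largest horizontal distance. The corridor cannot carry tracks, and neither can a row or column left over by parity. We use these cells to park robots with short trips, and we serve two sets of such robots in turn.

\begin{proposition}[Band Routing]\label{p:band}
Let $w$ be even with $w\ll m\ll w^3$, and let $(m-d)^2\le wm$. Consider a fully occupied rectangle with $h\in[w,2w)$ rows and $m$ columns, cut into $w$-blocks, whose robots have distinct target cells in it. There may be one leader. Suppose that:
\begin{enumerate}
\item[(a)] for any two blocks at distance at most $m/2$, possibly equal, $\Omega(w^3/m)$ robots go from the first to the second;
\item[(b)] for all $a,b\ge1$, at most $h\big(\frac{(a+b)^2}{3m}+w\big)$ robots go from the $a$ columns at one end to the $b$ columns at the other, in each direction;
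\item[(c)] every robot except the leader has horizontal distance at most $d$ to its target.
\end{enumerate}
Let $t\ge d+C_1w$ be an integer, where $C_1$ is an absolute constant. Suppose the leader, if present, has its target $t$ cells east in its own row. Then, for large $m$, a plan of $t$ steps inside the rectangle can be computed in polynomial time.
\end{proposition}
\begin{proof}
The leader runs for all $t$ steps, and addresses refer to time $0$. If there is no leader, any two adjacent rows serve as the corridor, and Lemma~\ref{l:rect} replaces Lemma~\ref{l:block}. A robot's \emph{target address} is that of the marker which ends on its target, and its \emph{end block} is the block containing this address. It suffices to bring every robot to its target address. The leader is already there, and we omit it from all counts below. For the others, target and target address are within distance $2$ and coincide outside the corridor. At most eight robots with targets in a given block have a different end block, so (a) also holds for end blocks.

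\emph{Seats and parking.}
Pair the rows above the corridor into lanes, and likewise the rows below it. Tile the lanes with rotors from the west and make both teams horizontal. This leaves at most two further rows and one column uncovered, and gives $\tau=2h-O(1)$ tracks. Each track has $c_i\in[w/2,w)$ seats in block $i$. The remaining $p_i$ addresses of block $i$ are \emph{parking} addresses, and $w\le p_i\le10w$. Exactly $\tau c_i+p_i$ robots start in block $i$, and as many end there. Reserve $22$ tracks and put $z_i=22c_i-p_i\in[w,22w]$.

\emph{Robots with short trips.}
Split the blocks into four consecutive groups, each of width $(\frac14+o(1))m$. We choose disjoint sets $U_1,U_2,Z$ of robots that end in the group where they start. Exactly $p_i$ robots of each of $U_1,U_2$, and exactly $z_i$ robots of $Z$, are to start in block $i$, and the same numbers are to end there.

Fix a group and let $x$ be $p$ or $z$, restricted to that group. The matrix with entries $x_ix_j/\sum_lx_l=O(w^2/m)$ has row and column sums $x$. By integrality of network flows, each entry can be rounded up or down so that these sums are preserved. The rounded entries are $O(1+w^2/m)\ll w^3/m$. So (a) supplies enough robots, for every pair of blocks, to form all three sets.

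Call the other robots \emph{regular}. With $\tau'=\tau-22$, exactly $\tau'c_i$ regular robots start in block $i$, and as many end there.

\emph{Assigning regular robots to tracks.}
Sort those starting in block $i$ by target column, and cut the list into $c_i$ consecutive batches of size $\tau'$. Split those ending in block $i$ arbitrarily into $c_i$ batches of size $\tau'$. In both cases, identify the batches with the $c_i$ seat positions of the block. The robots are the edges of a $\tau'$-regular bipartite multigraph on the batches. Split it into perfect matchings and give one to each unreserved track. Each such track now has a permutation of $M=\lfloor m/2\rfloor$ positions that takes its robots from their start blocks to their end blocks.

We bound $\nu=\nu(a,b)$ for one track. Let $s=2(a+b)\le m$. The robots counted by $\nu$ start within $2a+3w$ columns of one end, in at most $s/w+1$ blocks, and have targets within $2b+3w$ columns of the other end. If a block has $q$ regular robots with such targets, they form a prefix or suffix of its sorted list, so the track gets at most $q/\tau'+1$ of them. By (b),
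\[
\nu\le\frac h{\tau'}\Big(\frac{(s+6w)^2}{3m}+w\Big)+\frac sw+1 .
\]
We have $h/\tau'=\frac12+o(1)$ and $\frac{4s}w\le\frac{s^2}{20m}+\frac{80m}{w^2}$, where $m/w^2\ll w$. Since $\frac23+\frac1{20}<\frac34$, it follows that
\[
2(M-a-b+2\nu)\le m-s+\frac{3s^2}{4m}+O(w).
\]
If $\nu>0$, then (c) gives $s\ge m-d-6w$. The function $m-s+\frac{3s^2}{4m}$ is convex in $s$. At $s=m-d-6w$ it is $d+O(w)$, and at $s=m$ it is $3m/4\le d$. By Lemmas~\ref{l:sort} and~\ref{l:rotor}, there is an integer $k$ with $d\le4k\le d+O(w)$ such that $4k$ steps sort every unreserved track.

\emph{The schedule.}
Each of $U_1\cup Z$ and $U_2\cup Z$ has $22c_i$ robots starting in block $i$, and as many ending there. This remains true once $Z$ has reached its end blocks. So K\H{o}nig's theorem, with arbitrary batches, distributes either set over the reserved tracks. The resulting permutations preserve the four groups, and so they are sorted within $(\frac14+o(1))m\le2k$ steps. We proceed as follows.
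\begin{enumerate}
\item By Lemma~\ref{l:block}, seat the regular robots and $U_1\cup Z$, and park $U_2$. Run the rotors for $2k$ steps.
\item By Lemma~\ref{l:block}, park $U_1$ and seat $U_2\cup Z$, leaving the regular robots in place. Run the rotors for $2k$ more steps.
\item All robots are now in their end blocks. Move them to their target addresses by Lemma~\ref{l:block}.
\end{enumerate}
The rotors never touch the corridor. The schedule takes $4k+3C_0w\le d+C_1w$ steps, after which the leader completes its run.
\end{proof}

\section{Optimally Solving Random \mpp up to Maximum Density}\label{s:random}
Throughout this section we assume \eqref{e:hyp} and take $m_1$ large. The plan has four phases: a head start, a balancing phase, horizontal routing, and vertical routing. The leader will be the robot at distance $D$, and it will approach its goal in every step of all four.

\subsection{Scales and Properties of Random Instances}
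Put $r=(N^2/n)^{1/4}$, which is the typical order of $m_1+m_2-D$, and $\lambda=(m_2/r)^{1/100}$. By \eqref{e:hyp}, $\lambda^{100}\ge\log^{5/4}m_1$. Since $r^4\ge N$, both $r$ and $r^3/m_1$ are at least $\lambda^{100}$.

We use two block sizes. Let $u$ and $w$ be $r/\lambda^6$ and $r/\lambda^2$, rounded up to multiples of $4$. Further, set
\begin{gather*}
\gamma=r/\lambda,\qquad L=r\lambda^{1/8},\qquad J=\lceil\lambda^3\rceil,\\
R=J(w+C_0u),\qquad \theta=w^3/m_1 .
\end{gather*}
Here $\gamma$ will separate the two largest distances, and $2R$ will be the length of the head start. The quantity $\theta$ is the order of the number of robots going from a $w$-block to a $w$-strip. We have $R=(1+o(1))r\lambda$ and $\theta\ge\lambda^{94}$, and substitution gives
\begin{gather}
1\ll u\ll Ju\ll w\ll\gamma\ll L\ll R\ll m_2,\label{e:s1}\\
\log m_1+\frac{R^4}N\ll\theta\le\frac{R^3}{m_2}\ll u^2,\qquad\frac{R^2}{m_2}\ll w.\label{e:s2}
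\end{gather}
We use these relations freely below.

\begin{proposition}[Structure of Random Instances]\label{p:random}
With high probability, a randomized polynomial-time procedure fills the grid with virtual robots so that the following hold.
\begin{enumerate}
\item[(i)] Uniformly over all rectangles $A,B$, with $\mu=|A||B|/N$, the number of robots going from $A$ to $B$ is $\mu\pm o(\sqrt{\mu\theta}+\theta)$. In particular it is $(1\pm o(1))\mu\pm o(\theta)$.
\item[(ii)] No virtual robot has both horizontal distance above $m_1-2R$ and vertical distance above $m_2-2R$.
\item[(iii)] $D\ge m_1+m_2-L$, and only one real robot has distance above $D-\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assign the $v=N-n$ virtual robots uniformly at random to the free starts and to the free goals. The result is a uniformly random permutation of the cells. The count $W$ in (i) is hypergeometric with mean $\mu$, so
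\[
\Pr(|W-\mu|\ge x)\le2\exp\big(-x^2/(2\mu+2x/3)\big)
\]
by \cite[Theorem 2.10]{jlr}. There are at most $m_1^8$ pairs of rectangles. Hence, with high probability, all deviations are $O(\sqrt{\mu\log m_1}+\log m_1)$, which gives (i).

Call a virtual robot \emph{bad} if it violates (ii). A bad robot travels between opposite $2R\times2R$ corner squares, an event of probability at most $p=64R^4/N^2=o(1)$. If $v\le p^{-1/2}$, then with high probability no robot is bad. Otherwise, Markov's inequality shows that with high probability at most $v\sqrt p$ are bad.

In the latter case, call a virtual robot \emph{central} if its start and goal lie in the middle half of the rows and of the columns. These events have probability $\frac1{16}+o(1)$ and nonpositive pairwise covariances. By Chebyshev's inequality, with high probability at least $v/20$ robots are central. Exchange the goal of each bad robot with that of a distinct central robot. This gives (ii). By (i), only $O(R^4/N)+o(\theta)=o(\theta)$ goals change, so (i) is preserved.

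For (iii), let $k=\lfloor L/4\rfloor$. The expected number of real robots going from the northwest $k\times k$ corner to the southeast one is $nk^4/N^2=(k/r)^4\to\infty$. The covariances are again nonpositive, so with high probability there is such a robot. Its distance is at least $m_1+m_2-L$.

Let $\delta_i$ be $m_1+m_2$ minus the distance of real robot $i$. Its horizontal distance equals $m_1-j$ with probability at most $2j/m_1^2$, and similarly for its vertical distance. Thus
\[
\Pr(\delta_i=l)\le\sum_{j=1}^{l-1}\frac{4j(l-j)}{N^2}\le\frac{l^3}{N^2}.
\]
For two robots, any joint outcome has probability at most $(\frac N{N-1})^2$ times its probability under independence. The expected number of pairs $i\ne i'$ with $\delta_i\le L$ and $\delta_i\le\delta_{i'}\le\delta_i+\gamma$ is therefore
\[
O\Big(n^2\cdot\frac{L^4}{N^2}\cdot\frac{\gamma L^3}{N^2}\Big)=O\Big(\frac{\gamma L^7}{r^8}\Big)=O(\lambda^{-1/8}).
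\]
With high probability there is no such pair, which proves (iii).
\end{proof}

From now on we assume (i)--(iii), and the argument is deterministic. The leader is the real robot at distance $D$. Reflect the grid so that its goal lies to its southeast. Write its horizontal and vertical distances as $X+R$ and $Y+R$, so that
\begin{equation}\label{e:D}
D=2R+X+Y.
\end{equation}
Put $X'=X-\gamma/4$ and $Y'=Y-\gamma/4$. By (iii), both $m_1-X'$ and $m_2-Y'$ are at most $R+L+\gamma/4<2R$.

A robot other than the leader is \emph{horizontally far} if its original horizontal distance exceeds $X'$. It is \emph{vertically far} if its original vertical distance exceeds $Y'$. A far robot starts within $2R$ of one side of the grid and ends within $2R$ of the opposite side. So (i) implies:
\begin{enumerate}
\item[(iv)] Any $O(R)$ consecutive rows contain the starts or goals of only $O(R^3/m_2)=o(u^2)$ horizontally far robots. The same holds for columns and vertically far robots.
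\end{enumerate}

\subsection{A Head Start for Far Robots}
\begin{lemma}[Head Start]\label{l:head}
There is a plan of $2R$ steps in which the leader moves $R$ cells east and $R$ cells south. Afterwards, for some $e\ll w$, every other robot has horizontal distance at most $X'+e$ and vertical distance at most $Y'+e$ to its goal. If it is not horizontally far, its column has changed by at most $e$. If it is not vertically far, its row has changed by at most $e$.
\end{lemma}
\begin{proof}
We use $2J$ epochs, each consisting of $C_0u$ steps of seating and $w$ steps of rotor motion. The leader travels east in the first $J$ epochs and south in the rest. Another robot, with horizontal and vertical distances $x$ and $y$, travels toward its goal horizontally in the first $a$ epochs and vertically in the next $b$, where
\[
a=\lceil(x-X')^+/w\rceil,\qquad b=\lceil(y-Y')^+/w\rceil .
\]

We check that $a+b\le2J$. If $a$ or $b$ is zero, then $(a+b)w\le R+L+\gamma/4+w\le2Jw$. If both are positive, the robot is real by (ii), and $x+y\le D-\gamma$ by (iii). Then \eqref{e:D} gives
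\[
(a+b)w\le2R-\gamma/2+2w\le2Jw,
\]
because $2R-2Jw=2C_0Ju\ll\gamma$ and $w\ll\gamma$.

Now consider one epoch. Tile the grid with rotors from the northwest, omitting the last row or column if necessary. The leader is never in an omitted line, and its position at the end of the seating steps is known. Choose the sense of rotation so that its row or column carries traffic in its direction of travel. Make its team horizontal or vertical accordingly, and give the other team the other mode. For each of the four directions, each rotor now has one seat from which a robot can travel in that direction.

Let the leader run during the seating steps, and take the end of these steps as the reference time. No robot moves more than $2R$ cells in the whole plan. So, by (iv), only $o(u^2)$ of the epoch's horizontal travelers have addresses in any one $u$-band. Distribute those other than the leader over the lanes of that band, at most $u/4$ to a lane. In every $u$-block, every lane has at least $u/2$ seats for each of its two directions. Each traveler can thus be given its own seat, in its block and its assigned lane, with the correct direction and different from the leader's. Treat the vertical travelers in the $u$-strips likewise. They use the seats of the other team. Lemma~\ref{l:block} realizes this seating.

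In the next $w$ steps, execute exactly the swaps that involve a traveler, including the leader. By Lemma~\ref{l:rotor}, each traveler advances $w$ cells. Any other robot is swapped at most once with each traveler of its track, since it cannot catch up with a traveler that has passed it. It is therefore displaced by $O(u)$.

Apart from its scheduled travel, every robot other than the leader is thus displaced by $O(u)$ per epoch, and by $e=O(Ju)\ll w$ in total. A traveler begins each of its epochs more than $m_2/2$ cells from its goal in the direction of travel, so it never reaches the end of its lane. The claims follow from the choice of $a$ and $b$.
\end{proof}

\subsection{Balancing the Bands}
From here on, bands, strips and blocks have parameter $w$. In every band, let \emph{stripe 1} consist of its rows $w/4+1,\dots,w/2$, and \emph{stripe 2} of its rows $w/2+1,\dots,3w/4$. A robot has \emph{type} $k$ if it originally started in a stripe $k$ and is neither far nor the leader. We use type 1 for balancing and keep type 2 for hypothesis (a) of Proposition~\ref{p:band}.

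The following hold after the head start, even if the robots concerned are displaced by two more cells.
\begin{enumerate}
\item[(v)] If a block $Q$ and a strip $S$ are at distance at most $3m_1/4$, then $Q$ contains $\Omega(\theta)$ robots of each type with goals in $S$.
\item[(vi)] If a band $H$ and a block $Q$ are at distance at most $m_2/2$, then $H$ contains $\Omega(w^3/m_2)$ robots of type 2 with goals in $Q$.
\end{enumerate}
For (v), apply (i) with $A$ the part of the stripe in the middle $w/2$ columns of $Q$, and $B$ the part of $S$ in the middle half of the rows. For (vi), let $A$ be the part of stripe 2 of $H$ in the middle half of the columns, and let $B=Q$. In both cases, the robots counted have horizontal distance at most $\frac34m_1+O(w)$ and vertical distance at most $\frac34m_2+O(w)$. They are therefore neither far nor the leader. Since $e+2<w/4$, they remain in $Q$ and in $H$, respectively.

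\begin{lemma}[Balancing]\label{l:balance}
In $2C_0w$ further steps, during which the leader runs east, one can arrange that every band $H$ contains exactly $|H\cap S|$ robots with goals in $S$, for every strip $S$. This is done by exchanging robots of type 1 between vertically adjacent blocks. Each block receives $o(\theta)$ exchanged robots with goals in any one strip. All other robots except the leader keep their bands and are displaced by at most $2$.
\end{lemma}
\begin{proof}
Let $A_j$ be the union of the first $j$ bands. Let $F_{j,S}$ be the number of robots in $A_j$ with goals in $S$, minus $|A_j\cap S|$. Then $\sum_SF_{j,S}=0$, and it suffices to make every $F_{j,S}$ zero.

Before the head start, (i) applies with $\mu=|A_j\cap S|\le2wm_2$ and gives $|F_{j,S}|=o(w^2)$. Consider a robot with goal in $S$ that the head start moves into or out of $A_j$. It is the leader, or it is vertically far, or it started within $e$ rows of the boundary of $A_j$. By (iv) and (i), there are $o(u^2)+O(ew)=o(w^2)$ such robots. So $|F_{j,S}|=o(w^2)$ after the head start as well.

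Fix the boundary between bands $j$ and $j+1$. Make a list in which each strip $S$ appears $(F_{j,S})^+$ times consecutively. Make a second list in the same way with multiplicities $(-F_{j,S})^+$. The lists have equal length, so we pair their entries in order. A pair $(S,S')$ asks us to exchange a robot of band $j$ whose goal is in $S$ with a robot of band $j+1$ whose goal is in $S'$.

Deal the pairs cyclically to the $\Theta(m_1/w)$ strips contained in the middle half of the columns. Each pair will be served by the two blocks in which its assigned strip meets these bands. A block borders at most two boundaries, so for each goal strip it is asked for at most
\[
2+o(w^2)\cdot O(w/m_1)=o(\theta)
\]
robots. By (v), all requests can be served by distinct robots of type 1.

Choose the leader's corridor inside its band, and let addresses refer to the start of this phase. Apply Lemma~\ref{l:block} twice, first merging the blocks across the boundaries with $j$ odd, and then across those with $j$ even. This carries out all the exchanges and fixes every other address. Each exchanged robot crosses just one boundary, so every $F_{j,S}$ becomes zero.
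\end{proof}

\subsection{Exact Optimality}
\begin{theorem}[Exact Makespan Optimality for Random \mpp]\label{t:main}
Let $m_1\ge m_2$ and $(m_1/m_2)^2\log^5m_1\le n\le m_1m_2$. For a random \mpp instance with $n$ robots on the $m_1\times m_2$ grid, with high probability as $m_1\to\infty$, the minimum makespan equals the largest start--goal distance $D$, and a randomized polynomial-time algorithm computes a plan of makespan $D$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{p:random} and Lemmas~\ref{l:head} and~\ref{l:balance}. This takes $2R+2C_0w\le3R$ steps.

\emph{Horizontal routing.}
In each band $H$, give the robots with goals in a strip $S$ distinct targets in $H\cap S$. This is possible by Lemma~\ref{l:balance}. The leader's target is the cell in its current row and its goal column. We apply Proposition~\ref{p:band} to all bands in parallel, with
\[
m=m_1,\qquad d=X-\gamma/8,\qquad t=X-2C_0w.
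\]
Here $(m-d)^2\le4R^2\le wm$, and $t\ge d+C_1w$ because $w\ll\gamma$. Hypothesis (a) follows from (v) for type 2. Hypothesis (c) holds because the distances in question are at most $X'+O(w)\le d$.

For (b), let $H$ have height $h$ and put $\sigma=a+b+4R$. A robot counted in (b) originally started within $a+3R$ columns of one end, and its goal is within $b+2w$ columns of the other. The product of these two widths is at most $\sigma^2/4$. Apart from the leader, there are three kinds of such robots.
\begin{itemize}
\item Those neither vertically far nor exchanged in Lemma~\ref{l:balance} started within $e$ rows of $H$. By (i), they number at most $(1+o(1))h\sigma^2/(4m_1)+o(\theta)$.
\item By (i), the vertically far ones number $O(R^2\sigma^2/N)+o(\theta)=o(w)\sigma^2/m_1+o(\theta)$.
\item By Lemma~\ref{l:balance}, the exchanged ones number $o(\theta)\cdot O(\sigma^2/w^2)=o(w)\sigma^2/m_1$.
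\end{itemize}
Since $\sigma^2\le\frac54(a+b)^2+80R^2$ and $R^2/m\ll w$, the total is at most
\begin{equation}\label{e:b}
\Big(\frac14+o(1)\Big)\frac{h\sigma^2}m+o(w^2)\le h\Big(\frac{(a+b)^2}{3m}+w\Big).
\end{equation}
This proves (b). After the $t$ steps, every robot is in its goal strip, and the leader is $Y$ cells due north of its goal.

\emph{Vertical routing.}
Apply Proposition~\ref{p:band}, transposed, to all strips in parallel. The targets are the goals, and
\[
m=m_2,\qquad d=Y-\gamma/8,\qquad t=Y.
\]
The conditions on $d$ and $t$ hold as before. Horizontal routing changed no robot's band. So (a) follows from (vi), and (c) holds because the distances in question are at most $Y'+O(w)\le d$.

For (b), let the strip have width $h$. Every robot is within $2R+O(w)\le3R$ rows of its original start. A robot counted in (b) therefore started within $a+3R$ rows of one end of the grid, and its goal lies in a fixed rectangle of at most $bh$ cells. By (i), there are at most $(1+o(1))(a+3R)bh/m_2+o(\theta)$ such robots, and \eqref{e:b} applies again.

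All robots are now at their goals. By \eqref{e:D}, the makespan is
\[
2R+2C_0w+(X-2C_0w)+Y=D,
\]
which matches the lower bound. The construction uses only sorting, bipartite matching, network flow and Lemma~\ref{l:rect}, each polynomially many times.
\end{proof}

If a step of the construction fails, or the result is not a valid plan of makespan $D$, we return the plan of Lemma~\ref{l:rect}. The algorithm therefore always returns a valid plan in polynomial time. Comparing its makespan with $D$ certifies optimality whenever the construction succeeds. Random choices are made only for virtual robots, so at full density the algorithm is deterministic.

\begin{corollary}[Random \mpp, Constant Density]
Fix $c\in(0,1]$. If $m_1\ge m_2\ge m_1^{1/3}\log^2m_1$, then a random instance with at least $cm_1m_2$ robots is solved with exactly minimum makespan in randomized polynomial time, with high probability.
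\end{corollary}
\begin{proof}
We have $n(m_2/m_1)^2\ge cm_2^3/m_1\ge c\log^6m_1$, so \eqref{e:hyp} holds for large $m_1$.
\end{proof}

\section{Conclusion and Discussion}\label{s:end}
For random instances satisfying \eqref{e:hyp}, with high probability all robots can be routed in the time that the farthest one would need on an empty grid, even when every cell is occupied. For arbitrary instances on grids with even sides of length at least $4$, rotors give makespan $m_1+2m_2+O(1)$. Several questions remain.

\textbf{Thin grids and obstacles.}
Our head start needs $R\ll m_2$, so it does not apply to very thin grids. At constant density, with even sides and $4\le m_2\ll m_1$, Theorem~\ref{t:worst} and the lower bound of \cite{gy22} still give the ratio $1+o(1)$ with high probability. We leave open exact optimality when \eqref{e:hyp} fails, and also in the presence of the regularly spaced obstacles treated in \cite{gy22}.

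\textbf{The worst case.}
On a fully occupied $m\times m$ grid with $m\ge4$ even, the worst-case optimal makespan lies between $2m-2$ and $3m+O(1)$. We do not know its leading constant.

\textbf{Grids of practical size.}
Theorem~\ref{t:main} is asymptotic. Its scales were chosen to keep the proof simple and separate only on extremely large grids, and we report no experiments. The algorithm of Theorem~\ref{t:worst} has only constant additive overhead, which makes it the natural one to implement first.

\end{document}
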